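\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[page]{appendix}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{corollary*}{Corollary}
\newtheorem*{definition*}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\RSS}{RSS}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ed}{\mathfrak{d}}
\newcommand{\Ngeo}{N_{\mathrm{geo}}}
\newcommand{\Nsig}{N_{\mathrm{sig}}}
\newcommand{\Nact}{N_{\mathrm{act}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\betamin}{\beta_{\min}}
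\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Best Subset Selection under Arbitrary Gaussian Designs:\\
Matching Sample Size Bounds and the Effective Number of Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations best subset selection needs to recover a support of known size $s$ when the design and the noise are Gaussian. The covariance, the coefficients, the noise level and the class of candidate supports are arbitrary, provided the support is identifiable. Above an explicit floor, we determine the required sample size up to universal constants for each such problem. The floor is at most $s+\sigma^2\ln(es)/(\rho\betamin^2)$, where $\rho$ is the population subset separability, and has no term in the number of covariates. The answer is the sum of a Gaussian width term and an effective dimension of the competing residuals. The latter is the design-specific replacement for the log-combinatorial term in classical sufficient conditions. For recovery uniformly over signals with a given minimal magnitude, with all subsets as candidates, we obtain matching bounds at a fixed error level above the smaller floor $s+\sigma^2/(\rho\betamin^2)$. The effective dimension also determines when empirical subset separability stays above any prescribed level $\underline r\le\rho/4$. As applications, we show that arbitrarily small idiosyncratic noise can destroy the savings of a latent-factor design, and we give nonsingular designs whose sample size does not grow with the number of covariates. All lower bounds concern best subset selection, not arbitrary procedures.
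\end{abstract}

\section{Introduction}

Consider the linear model
\[
  Y=X\beta+W,
\]
where the $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\RR^d$ and $W\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The support $\cS$ of $\beta$ has known size $s\ge1$ and belongs to a known class $\mathfrak S$ of subsets of that size. Best subset selection minimizes
\[
  \RSS_{\cC}\coloneqq\min_{b}\|Y-X_{\cC}b\|^2
\]
over $\cC\in\mathfrak S$. Let $\fC\coloneqq\mathfrak S\setminus\{\cS\}$ be the nonempty set of competitors, and let $\Err$ be the event that $\RSS_\cC\le\RSS_\cS$ for some $\cC\in\fC$.

For $s\le d/2$, \citet{wainwright2009} proved that $\Err$ is unlikely once
\begin{equation}\label{eq:wainwright}
  n\gtrsim\max\left\{\ln\binom{d-s}{s},\ \frac{\sigma^2\ln(d-s)}{\rho\,\betamin^2}\right\}.
\end{equation}
Here $\betamin\coloneqq\min_{j\in\cS}|\beta_j|$, and $\rho$ is the minimum over $\cC\in\fC$ of the smallest eigenvalue of the conditional covariance of the covariates in $\cS\setminus\cC$ given those in $\cC$. \citet{fedotov2026} showed that the first, log-combinatorial, term is absent from the corresponding fixed-design condition. It enters when the empirical counterpart $r_{\cS,n}$ of $\rho$ has to be bounded below. He gave two ways of reducing it, a low-dimensional factor structure and a small candidate class, and suggested that the true cost is the number of distinguishable projection directions. This leaves open what that number is for a given design, and whether there are other ways of reducing the cost.

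Existing lower bounds do not settle these questions. For $\Sigma=I_d$, the bounds of \citet{wang2010} and \citet{rad2011} match in several scaling regimes. \citet{gao2025} show that \eqref{eq:wainwright} is optimal at bounded signal strength in the worst case over all covariances with a given $\rho$. Their lower bounds use particular covariances and do not apply to a prescribed one. For fixed designs, \citet{shen2013} and \citet{guo2020} give sufficient margin conditions, and \citet{roy2023} give sufficient and necessary conditions through the entropy of residualized signals and spurious projections. These are conditions on the realized matrix, and do not say how many random rows are needed to meet them. \citet{gao2023} show that other procedures can outperform best subset selection on structured designs.

This paper gives matching bounds for each $(\Sigma,\beta,\sigma,\mathfrak S)$ with an identifiable support. Let $n^*$ be the least sample size from which on $\Pr(\Err)\le1/2$. Theorem~\ref{thm:main} shows that
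\begin{equation}\label{eq:headline}
  n^*+n_0\asymp n_0+\Ngeo+\Nsig
\end{equation}
with universal constants. The floor satisfies $n_0\le s+\sigma^2\ln(es)/(\rho\betamin^2)$, and we do not determine the behavior below it. The term $\Nsig$ is a squared Gaussian width and replaces the second term of \eqref{eq:wainwright}. The term $\Ngeo$ replaces the first. It measures how cheaply the competing residual directions can be covered by pieces of small width, where residuals far above the noise level may be split into more pieces. Thus small width and small cardinality, combined across scales, are the only ways to avoid the log-combinatorial cost. Theorem~\ref{thm:uniform} treats recovery uniformly over signals with a given $\betamin$. There the floor has no logarithm, and a third term replaces $\ln s$.

The lower bound requires showing that some competitor fits the data spuriously well. The upper bound of \citet{gordon1988} on such events has a converse for convex sets \citep{amelunxen2014,oymak2018}, but a union of subspaces is not convex. Lemma~\ref{lem:residual} supplies the estimate we need. Its proof borrows the use of spread measures and energies from geometric measure theory \citep{mattila1995}, fractional covers from \citet{talagrand2010}, couplings with a prescribed marginal from \citet{fernique1981}, and slicing by one hyperplane at a time from \citet{klartag2011}.

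Section~\ref{sec:setup} defines the complexity terms. Section~\ref{sec:results} states the bounds, and Section~\ref{sec:implications} evaluates them for particular designs. Proofs are in the appendix.

\subsection*{Notation}

Norms are Euclidean and $\bar u\coloneqq u/\|u\|$. For a set $A$, we write $\bar A\coloneqq\{\bar u:u\in A\}$ and $w(A)\coloneqq\EE\sup_{a\in A}\ip{Z}{a}$, where $Z$ is a standard Gaussian vector. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive universal constants that may change between occurrences, and a subscript indicates dependence on a parameter. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\section{Setup}\label{sec:setup}

Choose $x_1,\dots,x_d\in\RR^{d+1}$ with Gram matrix $\Sigma$, which may be singular, and a unit vector $e$ orthogonal to all of them. If $G$ is an $n\times(d+1)$ standard Gaussian matrix, the data can be written as
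\[
  X_j=Gx_j,\qquad Y=Gy,\qquad y\coloneqq\mu+\sigma e,\qquad \mu\coloneqq\sum_j\beta_jx_j .
\]
Let $V_\cC$ be the span of $\{x_j:j\in\cC\}$ and $P_\cC$ the orthogonal projection onto it. Put
\[
  m_\cC\coloneqq|\cS\setminus\cC|,\qquad \Delta_\cC\coloneqq\dist(\mu,V_\cC),\qquad \Delta\coloneqq\min_{\cC\in\fC}\Delta_\cC .
\]
The support is identifiable when $\Delta>0$. We always have $\Delta_\cC^2\ge\rho\,m_\cC\betamin^2$.

The population residuals of the competitors form the set $\mathcal U\coloneqq\bigcup_{\cC\in\fC}(y-V_\cC)$. Each has norm at least $\sigma$, and
\begin{equation}\label{eq:rss}
  \min_{\cC\in\fC}\RSS_\cC=\min_{u\in\mathcal U}\|Gu\|^2 .
\end{equation}
We measure the size of $\mathcal U$ as follows.

\begin{definition*}
Let $U\subseteq\RR^D$ be nonempty, with $\|u\|\ge\sigma$ for all $u\in U$. An \emph{$N$-cover} of $U$ at resolution $\sigma$ is a family of subsets, called pieces, whose union is $U$. Each piece has an integer level $k\ge0$, there are at most $2^{kN}$ pieces of level $k$, and each such piece $A$ satisfies
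\[
  w(\bar A)\le2^{-k}\sqrt N\qquad\text{and}\qquad\|u\|\ge2^k\sigma\quad\text{for all }u\in A .
\]
The \emph{effective dimension} $\ed(U,\sigma)$ is the least integer $N\ge1$ for which an $N$-cover exists.
\end{definition*}

The single piece of level $0$ may contain any number of competitors, provided that their directions have small width. Higher levels pay for enumeration, and are available only to residuals well above the noise. We set
\[
  \Ngeo\coloneqq\ed(\mathcal U,\sigma).
\]

Competitors that are close to the truth contribute a second term. Write $t_\perp\coloneqq t-P_\cS t$ and
\begin{equation}\label{eq:omega}
  \mathcal T(\mu)\coloneqq\bigcup_{\cC\in\fC}(V_\cC-\mu),\qquad
  \omega(\mu)\coloneqq\EE\sup_{t\in\mathcal T(\mu)}\frac{\ip{Z}{t_\perp}}{\|t\|^2},\qquad
  \Nsig\coloneqq\sigma^2\omega(\mu)^2 .
\end{equation}
The supremum is nonnegative, because $0$ lies in the closure of $\{t_\perp/\|t\|^2\}$.

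Finally, define the floors
\[
  n_1\coloneqq s+\sigma^2\max_{\cC\in\fC}\frac{m_\cC}{\Delta_\cC^2},\qquad
  n_0\coloneqq s+\sigma^2\max_{\cC\in\fC}\frac{m_\cC\ln(es/m_\cC)}{\Delta_\cC^2}.
\]
Then $n_1\le n_0\le s+\sigma^2\ln(es)/(\rho\betamin^2)$. Apart from the term $s$, the condition $n\gtrsim n_1$ is the population form of the hypothesis of the pairwise bound in \citet[Lemma 3.1]{fedotov2026}.

\section{Random-design error probability bounds}\label{sec:results}

The first result determines when the minimum in \eqref{eq:rss} falls below the noise level. It is proved in Appendix~\ref{app:residual}.

\begin{lemma}\label{lem:residual}
Let $U\subseteq\RR^D$ be nonempty, with $\|u\|\ge\sigma$ on $U$, and let $G$ be an $n\times D$ standard Gaussian matrix.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge C\,\ed(U,\sigma)$, then with probability at least $1-Ce^{-cn}$, every $u\in U$ satisfies $\|Gu\|\ge\sqrt n\min\{\|u\|/2,\,2\sigma\}$.
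\item If $\varepsilon\in(0,1)$ and $n\le\ed(U,\sigma)/C_\varepsilon$, then with probability at least $1-\varepsilon$, some $u\in U$ satisfies $\|Gu\|<\varepsilon\sigma\sqrt n$.
\end{enumerate}
\end{lemma}

The lemma applies directly to the empirical subset separability of \citet{fedotov2026}. Let $\mathcal U_0$ be the set of vectors $\sum_{j\in\cS\setminus\cC}b_jx_j-v$ with $\cC\in\fC$, $\|b\|=1$ and $v\in V_\cC$. Then $\rho=\min_{u\in\mathcal U_0}\|u\|^2$ and $r_{\cS,n}=\min_{u\in\mathcal U_0}\|Gu\|^2/n$.

\begin{corollary*}[Lemma~\ref{lem:residual}]
Let $0<\underline r\le\rho/4$ and $N=\ed(\mathcal U_0,\sqrt{\underline r})$. If $n\ge CN$, then $\Pr\{r_{\cS,n}<\underline r\}\le Ce^{-cn}$. If $n\le N/C_\varepsilon$, then $\Pr\{r_{\cS,n}<\underline r\}\ge1-\varepsilon$.
\end{corollary*}

Our main result concerns the selector itself. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
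Suppose that $\Delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge C(n_0+\Ngeo+\Nsig)$, then
\[
  \Pr(\Err)\le C\exp\bigl\{-cn\min\{1,\Delta^2/\sigma^2\}\bigr\}.
\]
\item For every $\varepsilon\in(0,1)$, we have $\Pr(\Err)\ge1-\varepsilon$ whenever
\[
  2s\le n\le\Ngeo/C_\varepsilon\qquad\text{or}\qquad C_\varepsilon n_1\le n\le\Nsig/C_\varepsilon .
\]
\end{enumerate}
In particular, \eqref{eq:headline} holds.
\end{theorem}

In part (b) the winning competitor has a strictly smaller residual sum of squares, so the treatment of ties is irrelevant. The first range in (b) involves no signal-dependent floor. Hence, if best subset selection succeeds with probability above $1/2$ at some $n\ge2s$, then $\mathcal U$ has an $N$-cover with $N\lesssim n$.

The floor drops out of \eqref{eq:headline} in the regime where the log-combinatorial term matters most. Suppose that $\rho\betamin^2\ge\sigma^2\ln(es)/s$ and that some competitor has a nonsingular covariance matrix. Then $n_0\le2s$, and that competitor interpolates the data at $n=s$. Therefore
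\[
  n^*\asymp s+\Ngeo+\Nsig .
\]

The logarithm in $n_0$ pays for errors in estimating the active coefficients. For guarantees that are uniform over signals, this cost can also be identified. Fix $\cS$ and $b>0$, let $\mathcal B(b)$ be the set of $\beta$ with support $\cS$ and $\betamin\ge b$, and put
\[
  \Nact\coloneqq\frac{\sigma^2}{b^2}\Bigl(\EE\bigl\|\Sigma_{\cS\cS}^{-1/2}Z\bigr\|_\infty\Bigr)^2,\qquad
  N^*\coloneqq\Nact+\sup_{\beta\in\mathcal B(b)}(\Ngeo+\Nsig).
\]

\begin{theorem}\label{thm:uniform}
Suppose that $s<d$, that $\mathfrak S$ contains all subsets of size $s$, that $\rho>0$, and that all covariates have positive variance. Let $n_2\coloneqq s+\sigma^2/(\rho b^2)$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge C(n_2+N^*)$, then $\sup_{\beta\in\mathcal B(b)}\Pr(\Err)\le C\exp\{-cn\min\{1,\rho b^2/\sigma^2\}\}$.
\item If $Cn_2\le n\le N^*/C$, then $\sup_{\beta\in\mathcal B(b)}\Pr(\Err)\ge1/500$.
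\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The three terms of $N^*$ satisfy
\begin{equation}\label{eq:three}
  \Nact\lesssim\frac{\sigma^2\ln(es)}{\rho b^2},\qquad
  \Nsig\lesssim\frac{\sigma^2\ln(e(d-s))}{\rho b^2},\qquad
  \Ngeo\lesssim s+\ln\binom ds ,
\end{equation}
as shown in Appendix~\ref{app:illustrations}. They are the design-specific versions of the factors $\ln s$ and $\ln(d-s)$ in the fixed-design condition of \citet{fedotov2026} and of the log-combinatorial term in \eqref{eq:wainwright}. Above $n_2$, each of the three is necessary.

\section{Implications for structured designs}\label{sec:implications}

The propositions of this section are proved in Appendix~\ref{app:illustrations}.

\subsection{Width and counting}

Let $\fC(K)\coloneqq\{\cC\in\fC:\Delta_\cC\le K\sigma\}$ and $\chi(K)\coloneqq\EE\max_{\cC\in\fC(K)}\|P_\cC Z\|$, with $\chi(K)=0$ if $\fC(K)$ is empty.

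\begin{proposition}\label{prop:bounds}
For every problem,
\[
  \sup_{K\ge2}\frac{\chi(K)^2}{\ln K}\ \lesssim\ \Ngeo\ \lesssim\
  \min\left\{1+\Bigl(\EE\max_{\cC\in\fC}\|P_{\cS\cup\cC}Z\|\Bigr)^2,\ \
  s+\sup_{K\ge2}\frac{\ln(1+|\fC(K)|)}{\ln K}\right\}.
\]
If $\|\mu\|\le K\sigma$ for some $K\ge2$, then also $\Ngeo\lesssim K^2(1+\chi(K)^2)$.
\end{proposition}

At bounded total signal-to-noise ratio, the correct replacement for $\ln\binom{d-s}{s}$ is therefore $(\EE\max_\cC\|P_\cC Z\|)^2$, up to constants. At higher ratios, counting can do better than width. The denominator $\ln K$ is the gain found for independent covariates by \citet{rad2011}.

Neither upper bound is tight in general, and neither is their minimum. Take $s=1$, $\|\mu\|=2^M\sigma$, and two blocks of inactive covariates orthogonal to the active one. The first block has $2^M$ orthonormal vectors. The second has $2^{M^2}$ vectors $x_0+e_j/M$, with $x_0$ and the $e_j$ orthonormal. Both upper bounds are of order $M$. Yet $\Ngeo\lesssim1$, since the second block fits in the piece of level $0$ and the first can be enumerated at level $M$.

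\subsection{Latent-factor designs}

In the factor model of \citet{fedotov2026}, the inactive covariates lie exactly in a space of dimension $v$. The resulting savings depend on that exactness.

\begin{proposition}\label{prop:factor}
Let $\mathfrak S$ contain all subsets of size $s$, and let $d\ge3s$. Suppose that the inactive covariates have covariance $B^TB+\Psi$, where $B$ has $v<s$ rows and $\Psi$ is diagonal. If $\Psi=0$, then $\Ngeo\le s+v+1$. If all diagonal entries of $\Psi$ are positive, then
\[
  \Ngeo\gtrsim\frac{(s-v)\ln((d-s)/s)}{\ln(2+\|\mu\|/\sigma)} .
\]
\end{proposition}

The lower bound does not depend on the size of $\Psi$. A competitor can cancel the factors and rescale the remaining noise, however small it is. With $v\le s/2$ and bounded $\|\mu\|/\sigma$, Theorem~\ref{thm:main}(b) shows that best subset selection pays the full price $s\ln(d/s)$.

\subsection{Smooth designs}

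Singularity is not needed for the ambient dimension to drop out.

\begin{proposition}\label{prop:smooth}
Suppose that $\Sigma_{\cS\cS}=I_s$, that the active and inactive covariates are independent, and that $\Sigma_{jl}=1/(1-\theta_j\theta_l)$ for $j,l\notin\cS$, with distinct $\theta_j\in[-1/2,1/2]$. Then $\Sigma$ is nonsingular, $\Ngeo\lesssim s$ and $\Nsig\lesssim\sigma^2/\betamin^2$. Hence $n^*\lesssim s+\sigma^2\ln(es)/\betamin^2$ for every $d$.
\end{proposition}

\section{Conclusion}

Above a floor with no term in $d$, the sample size of best subset selection under a Gaussian design is determined up to constants by the population geometry of the competitors. The log-combinatorial term is a worst-case bound on an effective dimension, and that dimension is both necessary and sufficient. We have not treated sample sizes below the floors, non-Gaussian designs or unknown sparsity, and we have not optimized the constants.

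\newpage
\begin{appendices}

We prove Lemma~\ref{lem:residual}, then the two theorems, then the propositions of Section~\ref{sec:implications}. The standard facts (F1)--(F6) are stated in Appendix~\ref{app:aux}.

\section{Additional notation}

We write $\gamma$ for the standard Gaussian measure, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The uniform probability measure on the unit sphere of a subspace $L$ is $\varsigma_L$, or $\varsigma$ for the whole space. For a unit vector $a$, $P_a^\perp$ is the projection onto $a^\perp$. A Haar matrix is a uniformly distributed matrix with orthonormal rows.

\section{Proof of Lemma \ref{lem:residual}}\label{app:residual}

In an $N$-cover there are at most $2\cdot2^{lN}$ pieces of level at most $l$. By (F1), their union $A$ satisfies
\begin{equation}\label{eq:lowlevels}
  w(\bar A)^2\le C(l+1)N .
\end{equation}

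\paragraph{Part (a).}
Fix an $N$-cover with $N=\ed(U,\sigma)$, and a large universal integer $k_0$. By \eqref{eq:lowlevels} and (F2), with probability at least $1-2e^{-cn}$ we have $\|Gu\|\ge\sqrt n\|u\|/2$ on all pieces of level at most $k_0$.

Let $A$ have level $k>k_0$, and put $x=2^{-k}$. By (F3), $\bar A$ is covered by $e^{CN}$ balls of radius $x$ with centers in $\bar A$. For a center $t_0$, (F4) gives $\|Gt_0\|\ge\sqrt{xn}$ except with probability $(ex)^{n/2}$. Applying (F2) with $\lambda=c\sqrt{n/x}$ gives
\[
  \sup_{t\in\bar A,\ \|t-t_0\|\le x}\|G(t-t_0)\|\le Cx\sqrt n+\tfrac14\sqrt{xn}
\]
except with probability $2e^{-cn/x}$. For $k_0$ large, these bounds imply $\|Gt\|\ge2x\sqrt n$ on $\bar A$, and so $\|Gu\|\ge2\sigma\sqrt n$ on $A$. The total exceptional probability is at most
\[
  \sum_{k>k_0}2^{kN}e^{CN}\cdot3\cdot2^{-kn/4}\le Ce^{-cn}.
\]

\paragraph{Part (b).}
We use the following statement, proved in Appendix~\ref{app:hit}.

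\begin{lemma}\label{lem:hit}
There is a universal $L_0$ such that the following holds. If $N\ge L_0n$ is an integer and $\ed(U,\sigma)>N$, then with probability at least $1-Cn/N$ some $u\in U$ has $\|Gu\|<2\sigma\sqrt N$.
\end{lemma}

For every integer $j\ge1$,
\begin{equation}\label{eq:stability}
  \ed(U,\sigma)\le Cj\,\ed(U,2^{-j}\sigma).
\end{equation}
To see this, take an $N$-cover at resolution $2^{-j}\sigma$. Merge the pieces of level at most $2j$ into one piece of level $0$, using \eqref{eq:lowlevels}. Move each piece of level $k>2j$ to level $k-j$. Since $k\le2(k-j)$, the result is a $\lceil CjN\rceil$-cover at resolution $\sigma$.

Now choose an integer $L\ge L_0$ so that the bound in Lemma~\ref{lem:hit} with $N=Ln$ is at least $1-\varepsilon$. Then choose $j\ge1$ with $2^{1-j}\sqrt L\le\varepsilon$. If $\ed(U,\sigma)>CjLn$, then $\ed(U,2^{-j}\sigma)>Ln$ by \eqref{eq:stability}. Lemma~\ref{lem:hit} at resolution $2^{-j}\sigma$ completes the proof. \qed

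\section{Proofs of auxiliary results for Lemma \ref{lem:residual}}

\subsection{Proof of Lemma \ref{lem:hit}}\label{app:hit}

We write $G$ as a product of three random matrices. After the first two, a small neighborhood of the image of $U$ has large volume. The kernel of the third then meets that neighborhood, by the next lemma, which is proved in Appendix~\ref{app:section}.

\begin{lemma}\label{lem:section}
Let $K\ge1$, and let $E$ be an open subset of the unit sphere of $\RR^p$ with $\varsigma(E)\ge e^{-Kp}$. A uniformly random subspace of codimension $n\le p/2$ meets $E$ with probability at least $1-C_Kn/p$.
\end{lemma}

\paragraph{Step 1: a spread measure.}
An $N$-cover amounts to giving each $u$ a label $(k,i)$ with $2^k\sigma\le\|u\|$ and $i\le2^{kN}$, so that each label class obeys its width bound. Each point has finitely many possible labels. A class violates its width bound only if one of its finite subsets does. By Tychonoff's theorem, some finite subset of $U$ therefore has no $N$-cover. This remains true if we keep only the shortest vector in each direction. Let $T$ be the resulting finite set of directions. For $t=\bar u\in T$, put $\kappa(t)=\lfloor\log_2(\|u\|/\sigma)\rfloor$.

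For $k\ge1$, call $A\subseteq T$ \emph{$k$-thin} if $\kappa\ge k$ on $A$, $\diam A\le8^{-k}$ and $w(A)\le8^{-k}\sqrt N$. We claim that there is a probability measure $\pi$ on $T$ such that
\begin{equation}\label{eq:spread}
  \pi(A)\le2^{-kN/2}\qquad\text{for all $k\ge1$ and all $k$-thin }A .
\end{equation}
If not, linear programming duality gives weights $\lambda_{k,A}\ge0$ on the $k$-thin sets with
\[
  \sum_{k,A}\lambda_{k,A}2^{-kN/2}<1,\qquad \sum_k\sum_{A\ni t}\lambda_{k,A}\ge1\quad\text{for all }t\in T .
\]
The sets $T_k=\{t:\sum_{A\ni t}2^k\lambda_{k,A}\ge1\}$ cover $T$, and $\sum_A2^k\lambda_{k,A}\le2^{kN}$.

A subset of $T_k$ with pairwise distances above $8^{-k}$ has at most one point in each $k$-thin set, so it has at most $2^{kN}$ points. Hence $T_k$ is a union of at most $2^{kN}$ sets $B$, each within distance $8^{-k}$ of some point $t_0$. For $\theta>0$,
\[
  \exp\Bigl(\theta\max_{t\in B}\ip{Z}{t-t_0}\Bigr)\le\sum_{A:\,A\cap B\ne\emptyset}2^k\lambda_{k,A}\exp\Bigl(\theta\max_{t\in A\cap B}\ip{Z}{t-t_0}\Bigr).
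\]
Taking expectations, using (F1) and optimizing over $\theta$ gives
\[
  w(B)\le8^{-k}\sqrt N\bigl(1+\sqrt{2k\ln2}\bigr)\le2^{-k}\sqrt N .
\]
Since $\kappa\ge k$ on $T_k$, these sets form an $N$-cover, a contradiction. This proves \eqref{eq:spread}. We discard the points of $\pi$-measure zero.

\paragraph{Step 2: transport.}
By (F6), there is a map $\tau:\RR^D\to T$ with $\tau(Z)\sim\pi$, such that $\tau(g)$ maximizes $\ip gt+\psi(t)$ over $T$ for a fixed function $\psi$. Let $g,g'$ be independent standard Gaussian vectors, $t=\tau(g)$, $t'=\tau(g')$, and $\Lambda=\ip{g-g'}{t-t'}\ge0$. With $\delta=64^{-k}$, we claim that
\begin{equation}\label{eq:gap}
  \Pr\bigl\{\kappa(t),\kappa(t')\ge k,\ \|t-t'\|\le\delta,\ \Lambda\le\delta\sqrt N\bigr\}\le2\cdot2^{-kN/2}.
\end{equation}
Since $\Lambda=\ip g{t-t'}+\ip{g'}{t'-t}$, one of these two summands is nonnegative. By symmetry, at the cost of a factor $2$ we may add the condition $\ip{g'}{t'-t}\ge0$ to the event.

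Fix $g'$. Let $\mathcal R$ be the set of $g$ for which this event occurs, and let $A=\tau(\mathcal R)$. For $g_1,g_2\in\mathcal R$ with images $t_1,t_2$, adding three optimality inequalities gives
\[
  \ip{g_2}{t_1}+\ip{g_1}{t'}+\ip{g'}{t_2}\le\ip{g_2}{t_2}+\ip{g_1}{t_1}+\ip{g'}{t'} .
\]
It follows that
\[
  \ip{g_2}{t_1-t'}\le\ip{g_1}{t_1-t'}+\ip{g_2-g'}{t_2-t'}\le2\delta\sqrt N ,
\]
where the added sign condition bounds the first summand. So the $\delta$-Lipschitz function $g\mapsto\max_{t_1\in A}\ip g{t_1-t'}$, whose mean is $w(A)$, is at most $2\delta\sqrt N$ on $\mathcal R$.

If $\gamma(\mathcal R)>2^{-kN/2}$, then (F1) gives $w(A)\le\delta\sqrt N(2+\sqrt k)\le8^{-k}\sqrt N$. As $\diam A\le2\delta$, the set $A$ is $k$-thin. But $\pi(A)\ge\gamma(\mathcal R)$, which contradicts \eqref{eq:spread}. This proves \eqref{eq:gap}.

\paragraph{Step 3: the image under a Gaussian matrix.}
Let $H$ be an $N\times D$ standard Gaussian matrix, $a$ a uniform unit vector in $\RR^N$, and $\xi$ a standard Gaussian vector in $\RR^D$, all independent. Put
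\[
  g=\tfrac12\bigl(H^Ta+\sqrt3\,\xi\bigr),\qquad t=\tau(g).
\]
With $\delta=64^{-k}$, let $q_k(H)$ be the maximum of $\Pr\{t\in B\mid H\}$ over sets $B\subseteq T$ with $\kappa\ge k$ on $B$ and $\diam(HB)\le\delta^4\sqrt N$. We claim that
\begin{equation}\label{eq:qk}
  \EE q_k^3\le5\cdot2^{-kN/2}.
\end{equation}

Let $a'$ be an independent copy of $a$. Given $(a,a')$, let $\xi'$ be standard Gaussian and jointly Gaussian with $\xi$, with cross-covariance $-\ip a{a'}I/3$. These variables are independent of $H$. Define $g',t'$ from $(H,a',\xi')$. Given $(a,a')$, the vectors $g$ and $g'$ are uncorrelated, hence independent standard Gaussians.

By (F5) and Jensen's inequality in $a$ and $a'$, we have $\Pr\{t,t'\in B\mid H\}\ge\Pr\{t\in B\mid H\}^3$. With $v=t-t'$, it is therefore enough to bound
\[
  \Pr\bigl\{\kappa(t),\kappa(t')\ge k,\ \|Hv\|\le\delta^4\sqrt N\bigr\}.
\]
Given $(a,a',g,g')$, Gaussian conditioning shows that $Hv$ has the law of $h+\|v\|\Gamma^{1/2}\zeta$, where $\zeta$ is standard Gaussian in $\RR^N$ and
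\[
  h=\tfrac12\bigl(\ip gv\,a+\ip{g'}v\,a'\bigr),\qquad \Gamma=I-\tfrac14\bigl(aa^T+a'a'^T\bigr),\qquad \tfrac12I\preceq\Gamma\preceq I .
\]
Moreover $\ip{a-a'}h=\frac14\|a-a'\|^2\Lambda$, so $\|h\|\ge\frac14\|a-a'\|\Lambda$. There are four cases.
\begin{enumerate}[label=(\roman*)]
\item If $\|v\|\ge\delta^3$, the conditional probability is at most $(\sqrt{2e}\,\delta)^N$ by (F4).
\item The case $\|v\|<\delta^3$, $\Lambda\le\delta\sqrt N$ contributes at most $2\cdot2^{-kN/2}$ by \eqref{eq:gap}.
\item The event $\|a-a'\|\le\delta$ has probability at most $\delta^{N-1}$ by (F4).
\item Otherwise $\|v\|<\delta^3$ and $\|h\|\ge\delta^2\sqrt N/4$. The event then requires $\|\zeta\|\ge\sqrt N/(8\delta)$, whose probability is bounded by (F1).
\end{enumerate}
Cases (i), (iii) and (iv) each contribute at most $2^{-kN/2}$, which proves \eqref{eq:qk}.

Given $a$, the matrix $P_a^\perp H$ is independent of $g$. Hence the event $\mathcal A=\{\|P_a^\perp Ht\|\le2\sqrt N\}$ has probability at least $1-e^{-N/2}$. By Markov's inequality, with probability at least $1-Ce^{-cN}$ the matrix $H$ satisfies
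\[
  \Pr(\mathcal A\mid H)\ge\tfrac12\qquad\text{and}\qquad q_k(H)\le2^{-kN/12}\quad\text{for all }k\ge1 .
\]
Fix such an $H$, and define a measure on $T$ by $\nu(B)=\Pr(\{t\in B\}\cap\mathcal A\mid H)$. Its total mass lies in $[1/2,1]$.

\paragraph{Step 4: an energy bound.}
For $t\in T$, let $j(t)$ be the least integer $j\ge0$ with $\|Ht\|\le2^j\sqrt N$. Put
\[
  z(t)=2^{-j(t)}Ht/\sqrt N,\qquad \epsilon(t)=2^{-j(t)-\kappa(t)} .
\]
Let $r_k=2^{-30k}$. We claim that every ball $B\subseteq\RR^N$ of radius $r_k$ satisfies
\begin{equation}\label{eq:frostman}
  \nu\{t:z(t)\in B,\ \epsilon(t)\le r_k\}\le7k\,2^{-kN/12}.
\end{equation}
Consider first the points in this set with a given value $j(t)<6k$. They have $\kappa(t)\ge k$, and their image under $H$ has diameter at most $2^{6k}r_k\sqrt N=\delta^4\sqrt N$. Summing over $j$, they contribute at most $6kq_k$.

If there are points with $j(t)\ge6k$, fix one of them and let $z_0$ be its value of $z$. Then $\|z_0\|>1/2$. If the random $t$ is any such point and $\mathcal A$ holds, then
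\[
  \|P_a^\perp z_0\|\le2^{1-6k}+2r_k\le3\cdot2^{-6k}.
\]
So $a$ is within $6\cdot2^{-6k}$ of the line through $z_0$. By (F4), this has probability at most $(6\cdot2^{-6k})^{N-1}\le2^{-kN/12}$. This proves \eqref{eq:frostman}.

Let $p=\lfloor N/720\rfloor$ and $\varrho(t,t')=\max\{\|z(t)-z(t')\|,\epsilon(t),\epsilon(t')\}$. Splitting according to the scales $r_k$ and using $30p\le N/24$, we obtain
\begin{equation}\label{eq:energy}
  \iint\varrho^{-p}\,d\nu\,d\nu\le2^{30p}\Bigl(1+\sum_{k\ge1}7k\,2^{30kp-kN/12}\Bigr)\le C^p .
\end{equation}

\paragraph{Step 5: volume and conclusion.}
Let $\Theta_1$ be an independent $p\times N$ Haar matrix. Let $B_t\subseteq\RR^p$ be the open ball with center $\Theta_1z(t)$ and radius $\epsilon(t)$. Normalize Lebesgue measure so that the unit ball has volume one, and put $f=\int\epsilon(t)^{-p}\mathbf 1_{B_t}\,\nu(dt)$. Then $\int f\ge1/2$.

Write $\epsilon^+=\max\{\epsilon(t),\epsilon(t')\}$. The intersection $B_t\cap B_{t'}$ has volume at most $\min\{\epsilon(t),\epsilon(t')\}^p$, and it is empty unless $\|\Theta_1(z(t)-z(t'))\|\le2\epsilon^+$. By (F4) and \eqref{eq:energy},
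\[
  \EE\int f^2\le\iint(\epsilon^+)^{-p}\min\Bigl\{1,\frac{C\epsilon^+}{\|z(t)-z(t')\|}\Bigr\}^p\,d\nu\,d\nu\le C^p .
\]
By the Markov and Cauchy--Schwarz inequalities, with probability at least $1-e^{-p}$ the set $F=\bigcup_tB_t$ has volume at least $C^{-p}$. As $F$ lies in the ball of radius $2$, the open set of directions of its nonzero points has spherical measure at least $e^{-Kp}$, with $K$ universal.

Let $\Theta_2$ be an independent $n\times p$ Haar matrix. By Lemma~\ref{lem:section}, its kernel meets some $B_t$ with probability at least $1-Cn/p$. In that case $\|\Theta_2\Theta_1z(t)\|<\epsilon(t)$. The product $G=\Theta_2\Theta_1H$ is a standard Gaussian matrix, and the vector $u$ corresponding to $t$ satisfies
\[
  \|Gu\|<2^{\kappa(t)+1}\sigma\cdot2^{j(t)}\sqrt N\,\epsilon(t)=2\sigma\sqrt N .
\]
The total exceptional probability is at most $Cn/N$. \qed

\subsection{Proof of Lemma \ref{lem:section}}\label{app:section}

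By increasing $C_K$ we may assume that $p$ is large in terms of $K$. Choose a continuous function $f$ on the sphere with values in $[0,1]$, vanishing outside $E$, such that $\int f\,d\varsigma\ge e^{-Kp}/2$. For a subspace $L$, define
\[
  M(L)=\max_{\alpha\in\RR^p}\int f(z)\,e^{-p\|z-\alpha\|^2/2}\,\varsigma_L(dz).
\]
Then $M(\RR^p)\ge e^{-(K+1)p}$, and $M(L)>0$ implies that $L$ meets $E$.

Suppose that $q=\dim L\ge p/2$ and $M(L)\ge e^{-(K+2)p}$. Let $L'=L\cap g^\perp$, where $g$ is standard Gaussian in $L$. We show that
\begin{equation}\label{eq:onestep}
  \EE\min\bigl\{p,\ \ln_+\bigl(M(L)/M(L')\bigr)\bigr\}\le C_K .
\end{equation}
This implies the lemma. Indeed, cut by $n$ random hyperplanes in succession, and stop if $M$ falls below $e^{-(K+2)p}$. If it does, the truncated losses in \eqref{eq:onestep} add up to at least $p$. By Markov's inequality, this has probability at most $C_Kn/p$.

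To prove \eqref{eq:onestep}, take a maximizer $\alpha$, which lies in $L$. Let $\nu$ be the probability measure proportional to $f(z)e^{-p\|z-\alpha\|^2/2}\varsigma_L(dz)$. Comparing $\alpha$ with $\alpha+v/p$ gives
\begin{equation}\label{eq:subg}
  \int e^{\ip v{z-\alpha}}\,\nu(dz)\le e^{\|v\|^2/(2p)}\qquad\text{for all }v .
\end{equation}
The density of $\nu$ is at most $e^{(K+2)p}$. By (F4), the $x$-neighborhood of any subspace of $L$ of dimension at most two has $\nu$-measure at most $(C_Kx)^{q-2}$.

Let $e_0\in L$ be a unit vector with $\alpha\in\RR e_0$, and write $P=P_{e_0}^\perp$. There is $\delta=\delta_K>0$ with $\nu\{\|Pz\|\ge\delta\}\ge1/2$. Let $\nu'\le2\nu$ be $\nu$ conditioned on this set, and put $\hat z=Pz/\|Pz\|$. For independent $z,z'\sim\nu'$, let $r=\ip{\hat z}{\hat z'}$. From \eqref{eq:subg} and the neighborhood bound applied to the span of $e_0$ and $\hat z'$,
\begin{equation}\label{eq:overlap}
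  \Pr\{|r|>x\}\le4e^{-p\delta^2x^2/2},\qquad \EE r^2\le C_K/p,\qquad \EE(1-r^2)^{-1}\le C_K .
\end{equation}

Condition on $g_0=\ip g{e_0}$. Put $b_z=-g_0\ip z{e_0}/\|Pz\|$ and $B=1+|g_0|/\delta$, so that $\ip gz=\|Pz\|(\ip g{\hat z}-b_z)$. For $0<\eta\le1$, define
\[
  S_\eta=\int\frac{\mathbf 1\{|\ip g{\hat z}-b_z|\le\eta\}}{2\eta\,\phi(\ip g{\hat z})}\,\nu'(dz).
\]
Its conditional mean is $1$. Its conditional second moment is the average of
\[
  \mathcal M_r(b,b')=\frac1{\sqrt{1-r^2}}\exp\left\{\frac{2rbb'-r^2(b^2+b'^2)}{2(1-r^2)}\right\}
\]
over $z,z'\sim\nu'$ and over independent $b,b'$ uniform on $[b_z-\eta,b_z+\eta]$ and $[b_{z'}-\eta,b_{z'}+\eta]$. Here $|b|,|b'|\le B$, and the exponent is at most $|r|B^2$. A Taylor expansion for $|r|\le1/(2B^2)$ gives, for all $r$,
\[
  \mathcal M_r(b,b')\le1+rbb'+CB^4r^2+\mathbf 1\{|r|>1/(2B^2)\}\,\frac{e^{B^2}}{\sqrt{1-r^2}} .
\]
The term $rbb'$ averages to $\|\int b_z\hat z\,d\nu'\|^2$. This is at most $C_KB^2/p$, because \eqref{eq:subg} gives $\int|\ip v{\hat z}|\,d\nu'\le C_K/\sqrt p$ for unit vectors $v$. When $B^2\le p^{1/4}$, the last term averages to at most $C_K\exp(p^{1/4}-\delta^2\sqrt p/16)\le C_K/p$, by Cauchy--Schwarz and \eqref{eq:overlap}. Hence
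\[
  \operatorname{Var}(S_\eta\mid g_0)\le C_KB^4/p\qquad\text{when }B^2\le p^{1/4}.
\]
Since $B$ has Gaussian tails, Chebyshev's inequality gives $\Pr\{S_\eta<1/2\}\le C_K/p$, uniformly in $\eta$.

If $S_\eta\ge1/2$, then $\nu\{|\ip gz|\le\eta\}/(2\eta)\ge\phi(B)/4$. On the other hand, $f$ is continuous, and a coordinate of a uniform unit vector in $L$ has density at most $\sqrt q$ at zero. Therefore
\[
  \lim_{\eta\to0}\frac{\nu\{|\ip gz|\le\eta\}}{2\eta}\le\frac{\sqrt q}{\|g\|}\cdot\frac{M(L')}{M(L)} .
\]
By Fatou's lemma, outside an event of probability $C_K/p$ we have $S_{1/i}\ge1/2$ for infinitely many $i$, and also $\|g\|\ge\sqrt q/2$. In that case $M(L')/M(L)\ge\phi(B)/8$. Since $\EE B^2\le C_K$, this proves \eqref{eq:onestep}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{An exact representation.}
Let $n>s$. Let $\hat\mu\in V_\cS$ be such that $G\hat\mu$ is the least squares fit on $\cS$, and let $R=Y-G\hat\mu$. Let $\mathcal F$ be the $\sigma$-field generated by $W$ and the restriction of $G$ to $V_\cS$.

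The restriction of $G$ to $V^\circ=(V_\cS+\RR e)^\perp$ is independent of $\mathcal F$. In this section, $Z$ denotes the projection of $G^T\bar R$ onto $V^\circ$. It is standard Gaussian in $V^\circ$ and independent of $\mathcal F$. Given $\mathcal F$, it is also independent of the restriction of $P_{\bar R}^\perp G$ to $V^\circ$. Since $R\perp GV_\cS$, every $v\in V_\cC$ satisfies
\begin{equation}\label{eq:exact}
  \|Y-Gv\|^2-\RSS_\cS=\|Gt\|^2-2\|R\|\ip Z{t_\perp},\qquad t=v-\hat\mu .
\end{equation}

Let $\mathcal G\in\mathcal F$ be the event that the singular values of $G$ on $V_\cS$ lie in $[\sqrt n/2,2\sqrt n]$ and that $\sigma\sqrt n/2\le\|R\|\le\|W\|<2\sigma\sqrt n$. If $n\ge Cs$, then $\Pr(\mathcal G)\ge1-Ce^{-cn}$ by (F2). On $\mathcal G$ we have $\|\hat\mu-\mu\|\le4\sigma$. Given the restriction of $G$ to $V_\cS$, and provided that it obeys the singular value bounds, $\hat\mu-\mu$ is centered Gaussian with covariance at most $4\sigma^2I/n$.

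Put $\xi_\cC=(P_\cS-P_{\cS\cap\cC})(\hat\mu-\mu)$. This vector lies in a fixed space of dimension at most $m_\cC$. Since $V_{\cS\cap\cC}\subseteq V_\cC$,
\begin{equation}\label{eq:shift}
  t\mapsto t-\xi_\cC\quad\text{maps $V_\cC-\mu$ onto $V_\cC-\hat\mu$ and preserves }t_\perp .
\end{equation}

The following lemma serves both theorems. We write $\Delta(\hat\mu)=\min_{\cC\in\fC}\dist(\hat\mu,V_\cC)$.

\begin{lemma}\label{lem:conditional}
Let $\omega_0\ge0$ and $\Delta_0>0$. If $n\ge C(s+\Ngeo+\sigma^2\omega_0^2)$, then
\[
  \Pr\{\Err,\ \Delta(\hat\mu)\ge\Delta_0,\ \omega(\hat\mu)\le\omega_0\}\le C\exp\bigl\{-cn\min\{1,\Delta_0^2/\sigma^2\}\bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose that $\Err$, $\mathcal G$ and the conclusion of Lemma~\ref{lem:residual}(a) for $\mathcal U$ all hold. Some competitor has $v\in V_\cC$ with $\|G(y-v)\|\le\|R\|<2\sigma\sqrt n$, which forces $\|y-v\|<4\sigma$. So $t=v-\hat\mu$ belongs to $\mathcal T'=\{t\in\mathcal T(\hat\mu):\|t\|\le8\sigma\}$, and \eqref{eq:exact} gives
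\begin{equation}\label{eq:bad}
  \|Gt\|^2\le4\sigma\sqrt n\,\ip Z{t_\perp} .
\end{equation}

Condition on $\mathcal F$, assuming that $\mathcal G$ and the two conditions on $\hat\mu$ hold. The set $\{t_\perp/\|t\|:t\in\mathcal T'\}$ has radius at most $1$ and width at most $8\sigma\omega_0$. Let $\Pi$ be the projection onto $(GV_\cS)^\perp$. Apply (F2) to the restrictions of $G$ and $\Pi G$ to $V^\circ$. With probability at least $1-Ce^{-cn}$, all $t\in\mathcal T'$ satisfy
\[
  \|Gt_\perp\|\le\sqrt n\bigl(\|t_\perp\|+\|t\|/40\bigr),\qquad
  \|\Pi Gt_\perp\|\ge\sqrt n\bigl(\|t_\perp\|/2-\|t\|/40\bigr).
\]
If $\|t_\perp\|\ge\|t\|/10$, use $\|Gt\|\ge\|\Pi Gt_\perp\|$. Otherwise use $\|Gt\|\ge\|GP_\cS t\|-\|Gt_\perp\|$. In both cases $\|Gt\|\ge\sqrt n\|t\|/40$.

Then \eqref{eq:bad} implies that $\sup_{t\in\mathcal T(\hat\mu)}\ip Z{t_\perp}/\|t\|^2\ge\sqrt n/(6400\sigma)$. This supremum is a $(1/\Delta_0)$-Lipschitz function of $Z$ with mean at most $\omega_0$. The claim follows from (F1).
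\end{proof}

\paragraph{Part (a).}
The vector $\xi_\cC$ depends on $\cC$ only through $J=\cS\cap\cC$. Let $\Delta_J$ be the least $\Delta_\cC$ among competitors with this intersection, and let $m=s-|J|$. The condition $n\ge Cn_0$ gives $n\Delta_J^2\ge512\sigma^2m\ln(es/m)$. Under the singular value bounds, (F1) gives
\[
  \Pr\{\|\xi_\cC\|>\Delta_J/2\}\le e^{-n\Delta_J^2/(128\sigma^2)}\le(es/m)^{-2m}e^{-n\Delta^2/(256\sigma^2)} .
\]
There are at most $(es/m)^m$ sets $J$ for each $m$. So $\|\xi_\cC\|\le\Delta_\cC/2$ for all competitors, except with probability $Ce^{-cn}+e^{-n\Delta^2/(256\sigma^2)}$.

On this event, the map in \eqref{eq:shift} reduces norms by at most a factor $2$. Hence $\Delta(\hat\mu)\ge\Delta/2$ and $\omega(\hat\mu)\le4\omega(\mu)$, and Lemma~\ref{lem:conditional} applies.

\paragraph{Part (b), first range.}
The variable $\RSS_\cS/\sigma^2$ is chi-square with at least $n/2$ degrees of freedom. By (F4), $\Pr\{\RSS_\cS\le\eta^2\sigma^2n\}\le C\eta$ for $\eta\in(0,1)$. By Lemma~\ref{lem:residual}(b) and \eqref{eq:rss}, if $n\le\Ngeo/C_\eta$, then some competitor has $\RSS_\cC<\eta^2\sigma^2n$ with probability at least $1-\eta$. Take $\eta=c\varepsilon$.

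\paragraph{Part (b), second range.}
By the first range we may assume that $\Ngeo\le C'_\varepsilon n$. For $A\subseteq\mathcal T(\mu)$, let
\[
  \Omega(A)=\sigma\sup_{t\in A}\bigl(\ip Z{t_\perp}/\|t\|^2\bigr)_+ ,\qquad \Omega(\emptyset)=0 .
\]
Split $\mathcal T(\mu)$ into the near part, where $\|t\|\le\sigma/100$, and the far part.

For $t$ in the far part, $u=\sigma e-t$ belongs to $\mathcal U$ and $\|u\|\le C\|t\|$. If $u$ lies in a piece of level $k$ of an $\Ngeo$-cover, then
\[
  \sigma\ip Z{t_\perp}/\|t\|^2\le C\frac{\sigma}{\|u\|}\ip{-Z}{\bar u}_+\le C2^{-k}\ip{-Z}{\bar u}_+ .
\]
By (F1) and (F3),
\[
  \EE\Omega(\text{far})\le C\sum_{k\ge0}2^{-k}\sqrt{(k+1)\Ngeo}\le C\sqrt{\Ngeo}.
\]
Therefore $\EE\Omega(\text{near})\ge\sqrt{\Nsig}-C\sqrt{\Ngeo}\ge100\sqrt n$, provided that $C_\varepsilon$ is large enough.

Adding one point to $A$ increases $\EE\Omega(A)$ by at most $\sigma/\Delta\le\sqrt{n/C_\varepsilon}$. So there is a finite subset $A$ of the near part with $90\sqrt n\le\EE\Omega(A)\le91\sqrt n$. The function $\Omega(A)$ is $(\sigma/\Delta)$-Lipschitz in $Z$. With probability at least $1-\varepsilon/4$, its maximizer $t$ therefore satisfies
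\begin{equation}\label{eq:window}
  80\sqrt n\,\|t\|^2/\sigma\le\ip Z{t_\perp}\le100\sqrt n\,\|t\|^2/\sigma\le\sqrt n\,\|t\| .
\end{equation}

Choose $\cC$ with $t\in V_\cC-\mu$. Both $t$ and $\cC$ are functions of $Z$ alone. By the independence noted above, and under the singular value bounds,
\[
  \EE\bigl[\|\xi_\cC\|^2\mid Z\bigr]\le4\sigma^2m_\cC/n\le4\Delta_\cC^2/C_\varepsilon .
\]
Hence, with probability at least $1-\varepsilon$, the event $\mathcal G$ and \eqref{eq:window} hold together with
\[
  \|\xi_\cC\|\le\Delta_\cC\le\|t\|\qquad\text{and}\qquad\|P_{\bar R}^\perp Gt_\perp\|\le2\sqrt n\,\|t\| .
\]
For $t'=t-\xi_\cC\in V_\cC-\hat\mu$, we then have
\[
  \|Gt'\|\le\|GP_\cS t'\|+\|P_{\bar R}^\perp Gt_\perp\|+|\ip Z{t_\perp}|\le7\sqrt n\,\|t\| ,
\]
while $2\|R\|\ip Z{t_\perp}\ge80n\|t\|^2$. By \eqref{eq:exact}, $\RSS_\cC<\RSS_\cS$.

\paragraph{The relation \eqref{eq:headline}.}
Since $n_0\ge\max\{1,\sigma^2/\Delta^2\}$, part (a) gives $n^*\lesssim n_0+\Ngeo+\Nsig$. If $\Ngeo+\Nsig\le Cn_0$, the reverse bound is trivial. Otherwise apply part (b) with $\varepsilon=1/4$ at $n=\lfloor\max\{\Ngeo,\Nsig\}/C_{1/4}\rfloor$. \qed

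\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

Fix $f\notin\cS$, and for $j\in\cS$ let $\cC_j=(\cS\setminus\{j\})\cup\{f\}$. We have $\dist(x_j,V_{\cC_j})^2\ge\rho$. Hence $\Sigma_{\cS\cS}$ is invertible and $(\Sigma_{\cS\cS}^{-1})_{jj}\le1/\rho$. Also $x_f\notin V_\cS$, since otherwise $x_f\ne0$ would give $x_j\in V_{\cC_j}$ for some $j$.

Let $\hat\beta$ be the least squares estimate on $\cS$. Given $X$, and under the singular value bounds of Appendix~\ref{app:main}, $\hat\beta-\beta$ is centered Gaussian with covariance between $\sigma^2\Sigma_{\cS\cS}^{-1}/(4n)$ and $4\sigma^2\Sigma_{\cS\cS}^{-1}/n$. Let $s_j$ be the standard deviation of $\hat\beta_j$. By (F3),
\begin{equation}\label{eq:act}
  s_j\le\frac{2\sigma}{\sqrt{n\rho}},\qquad
  \frac b2\sqrt{\Nact/n}\le\EE\bigl[\|\hat\beta-\beta\|_\infty\mid X\bigr]\le2b\sqrt{\Nact/n}.
\end{equation}

\paragraph{Part (a).}
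By \eqref{eq:act} and (F1), $\|\hat\beta-\beta\|_\infty\le b/2$ except with probability $Ce^{-cn}+e^{-cn\rho b^2/\sigma^2}$. On this event $2\hat\beta\in\mathcal B(b)$. The function $\omega$ is homogeneous of degree $-1$, so
\[
  \sigma^2\omega(\hat\mu)^2\le4\sup_{\mathcal B(b)}\Nsig\qquad\text{and}\qquad\Delta(\hat\mu)\ge\sqrt\rho\,b/2 .
\]
Lemma~\ref{lem:conditional} gives the claim.

\paragraph{Part (b).}
We have $n_1\le n_2$ on $\mathcal B(b)$. If $\Nact\le N^*/2$, the claim follows from Theorem~\ref{thm:main}(b). Otherwise $n\le2\Nact/C$. Take $\beta_j=-b$ for all $j\in\cS$, and condition on a design that obeys the singular value bounds. Such designs have probability at least $1/2$.

By \eqref{eq:act}, $s_j\le b/10$ and $\EE\|\hat\beta-\beta\|_\infty\ge10b$. By symmetry,
\[
  \EE\max_j(\hat\beta_j-\beta_j)\ge\tfrac12\bigl(\EE\|\hat\beta-\beta\|_\infty-\max_js_j\bigr)\ge4b .
\]
So (F1) gives $\Pr\{\max_j\hat\beta_j\ge0\}\ge1/2$.

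Enumerate $\cS$, put $\zeta_j=\hat\beta_j/s_j$, and let $M_l=\max_{j\le l}\zeta_j$. Take the first $l$ with $\Pr\{M_l\ge0\}\ge1/4$. Since $\Pr\{\zeta_l\ge0\}\le1/4$, we have $\Pr\{M_l\ge0\}\le1/2$. The variable $M_l$ is a $1$-Lipschitz function of $W/\sigma$, so (F1) gives $\Pr\{M_l>2\}\le1-\Phi(2)$. Thus some $j$ has $0\le\zeta_j\le2$ with probability at least $1/5$.

Project $X_j$ and $X_f$ onto the orthogonal complement of the columns in $\cS\setminus\{j\}$. Let $\theta\in(0,\pi)$ be the angle between the two projections. Then
\[
  \RSS_\cS-\RSS_{\cC_j}=\sigma^2\bigl[(\zeta_j\cos\theta+\zeta\sin\theta)^2-\zeta_j^2\bigr],
\]
where $\sigma\zeta$ is the component of $Y$ along the part of $X_f$ orthogonal to $X_\cS$. The variable $\zeta$ is standard normal and independent of $\hat\beta$. The difference is positive if $|\zeta|>2$ and $\zeta\cos\theta\ge0$, because $|\cos\theta|+\sin\theta\ge1$. Therefore
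\[
  \Pr(\Err)\ge\tfrac12\cdot\tfrac15\cdot(1-\Phi(2))>1/500 . \qed
\]

\section{Proofs for the structured designs}\label{app:illustrations}

\paragraph{Proposition \ref{prop:bounds}.}
Let $r_\cC=y-P_\cC y$, so that $\|r_\cC\|^2=\sigma^2+\Delta_\cC^2$. For $\cC\in\fC(K)$ and a unit vector $v\in V_\cC$, the vectors $u_\pm=r_\cC\pm\|r_\cC\|v$ belong to $\mathcal U$. They have norm at most $2K\sigma$, and $\bar u_+-\bar u_-=\sqrt2\,v$. Vectors of this norm lie in pieces of level at most $\log_2(2K)$. So \eqref{eq:lowlevels} gives $\chi(K)^2\lesssim\Ngeo\ln K$.

The first upper bound follows by taking $\mathcal U$ itself as the piece of level $0$, since $y-V_\cC\subseteq\RR e+V_{\cS\cup\cC}$. If $\|\mu\|\le K\sigma$, then $u=y-v$ satisfies $\|y\|\le2K\|u\|$ and $\|v\|\le3K\|u\|$. Hence $w(\bar{\mathcal U})\le2K+3K\chi(K)$, which gives the last claim.

For the counting bound, let $M$ be the supremum in its statement. Assign $\cC$ to the level $k$ with $2^k\sigma\le\|r_\cC\|<2^{k+1}\sigma$. At most $2^{(k+1)M}$ competitors have level $k$. The directions of $y-V_\cC$ lie in a subspace of dimension at most $s+1$. By (F1), the competitors of level $0$ form a piece of squared width at most $C(s+M)$. For $k\ge1$, cover the directions of each competitor by $(3\cdot2^k)^{s+1}$ balls of radius $2^{-k}$ in that subspace. Each ball has width at most $2^{-k}\sqrt{s+1}$. This is an $N$-cover with $N\lesssim s+M$. \qed

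\paragraph{The bounds \eqref{eq:three}.}
The third bound follows from the counting bound, and the first from $(\Sigma_{\cS\cS}^{-1})_{jj}\le1/\rho$. For the second, let $Q_F$ be the projection onto $(I-P_\cS)V_F$. If $t\in V_\cC-\mu$ and $F=\cC\setminus\cS$, then $t_\perp$ lies in the range of $Q_F$ and $\|t\|^2\ge\rho|F|\betamin^2$. Hence
\begin{equation}\label{eq:sigbound}
  \Nsig\le\frac{\sigma^2}{\rho\betamin^2}\Bigl(\EE\max_{F\subseteq\cS^c,\ 1\le|F|\le s}\frac{\|Q_FZ\|}{\sqrt{|F|}}\Bigr)^2 .
\end{equation}
By (F1), $\Pr\{\|Q_FZ\|\ge(1+x)\sqrt{|F|}\}\le e^{-|F|x^2/2}$. A union bound over the at most $(d-s)^m$ sets of each size $m$ completes the proof. \qed

\paragraph{Proposition \ref{prop:factor}.}
If $\Psi=0$, then $\mathcal U$ lies in a space of dimension at most $s+v+1$, and one piece suffices.

Otherwise, since widths depend only on Gram matrices, we may write the inactive covariates as $x_j=B_j+\sqrt{\Psi_{jj}}\,e_j$. Here the $e_j$ are orthonormal and orthogonal to the $v$-dimensional space containing the $B_j$. For $F\subseteq\cS^c$ of size $s$, the combinations that cancel the factors form a subspace $L_F$ of $V_F\cap\operatorname{span}\{e_j:j\in F\}$ of dimension at least $s-v$.

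Let $Z_j=\ip Z{e_j}$, and let $F$ index the $s$ largest values of $|Z_j|$. Given the absolute values, the signs are independent and symmetric. Hence the conditional mean of the squared norm of the projection of $Z$ onto $L_F$ is at least $(s-v)\min_{j\in F}Z_j^2$.

Choose $x$ with $\Pr\{|Z_j|\ge x\}=s/(d-s)\le1/2$, so that $x^2\gtrsim\ln((d-s)/s)$. A binomial variable with integer mean $s$ has median $s$. So $\min_{j\in F}|Z_j|\ge x$ with probability at least $1/2$. Therefore
\[
  \EE\max_{\cC\in\fC}\|P_\cC Z\|^2\gtrsim(s-v)\ln((d-s)/s).
\]
Put $K=2+\|\mu\|/\sigma$, so that $\fC(K)=\fC$. By (F1) the left side is at most $\chi(K)^2+1\lesssim\chi(K)^2$. Proposition~\ref{prop:bounds} gives the result. \qed

\paragraph{Proposition \ref{prop:smooth}.}
Represent the inactive covariates by $x_j=(1,\theta_j,\theta_j^2,\dots)\in\ell_2$. These vectors are linearly independent. If $v\in V_F$ is a unit vector and $|F|=m$, then
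\[
  \sum_kv_kz^k=\frac{p(z)}{\prod_{j\in F}(1-\theta_jz)}
\]
for a polynomial $p$ of degree below $m$. The $L^2$ norm of $p$ on the unit circle is at most $(3/2)^m$. Cauchy's estimate on $|z|=3/2$ then gives $|v_k|\le\sqrt m\,9^m(2/3)^k$. For $k\ge10m$ this is at most $(2/3)^{k-10m}$.

Treating the first $10m$ coordinates by Cauchy--Schwarz, we get $\EE\max_{|F|=m}\|P_FZ\|\le C\sqrt m$. Since $V_\cS\perp V_F$, Proposition~\ref{prop:bounds} gives $\Ngeo\lesssim s$. By (F1), $\max_{|F|=m}\|P_FZ\|/\sqrt m$ exceeds $C+x$ with probability at most $e^{-mx^2/2}$. Summing over $m$ and using \eqref{eq:sigbound} with $\rho=1$ gives $\Nsig\lesssim\sigma^2/\betamin^2$. The bound on $n^*$ follows from Theorem~\ref{thm:main}. \qed

\section{Auxiliary bounds}\label{app:aux}

Facts without a specific citation are standard; see \citet{vershynin2018}.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Concentration.} If $F$ is $L$-Lipschitz, then $\EE e^{\theta(F(Z)-\EE F(Z))}\le e^{\theta^2L^2/2}$ for all real $\theta$. Hence $\operatorname{Var}F(Z)\le L^2$, and each tail at distance $x$ from the mean has probability at most $e^{-x^2/(2L^2)}$. If $\Pr\{F(Z)\le x_0\}\ge1/2$, then $\Pr\{F(Z)\le x_0+Lx\}\ge\Phi(x)$ for $x\ge0$. For subsets $A_1,\dots,A_M$ of the unit ball, $w(\bigcup_iA_i)\le\max_iw(A_i)+\sqrt{2\ln M}$.

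\item \emph{Matrix deviation} \citep{liaw2017}. Let $G$ be a standard Gaussian matrix with $n$ rows, and let $A$ lie in the centered ball of radius $r$. For $\lambda\ge0$, with probability at least $1-2e^{-\lambda^2}$,
\[
  \sup_{x\in A}\bigl|\|Gx\|-\sqrt n\|x\|\bigr|\le C\bigl(w(A)+\lambda r\bigr).
\]

\item \emph{Sudakov's inequality and comparison.} A bounded set $A$ can be covered by $\exp(Cw(A)^2/x^2)$ balls of radius $x$ with centers in $A$. The expectation of a convex function of a centered Gaussian vector is nondecreasing in its covariance.

\item \emph{Small balls.} For $Z$ standard Gaussian in $\RR^k$ and any $h$, $\Pr\{\|Z+h\|\le x\sqrt k\}\le(\sqrt e\,x)^k$. A uniform unit vector in $\RR^q$ lies within distance $x$ of a given subspace of dimension $l\in\{1,2\}$ with probability at most $x^{q-l}$. For a $p\times N$ Haar matrix $\Theta$ and a unit vector $v$, $\Pr\{\|\Theta v\|\le x\}\le(x\sqrt{eN/p})^p$ \citep{dasgupta2003}.

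\item \emph{Reverse hypercontractivity} \citep{borell1982}. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $rI$, where $|r|<1$, then
\[
  \Pr\{\xi\in E,\ \xi'\in E'\}\ge\bigl(\gamma(E)\gamma(E')\bigr)^{1/(1-|r|)} .
\]

\item \emph{Semi-discrete transport} \citep{aurenhammer1998}. Let $\pi$ be a probability measure with positive mass at each point of a finite set $T\subseteq\RR^D$. There is $\psi:T\to\RR$ such that the almost surely unique maximizer of $\ip Zt+\psi(t)$ over $T$ has law $\pi$.
\end{enumerate}

\end{appendices}
\end{document}
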